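# The Price of Trimming: Tight Lower Bounds for Trimmed Maximum Likelihood in Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi, Das, Kong and Sen showed that iterative trimmed maximum likelihood learns a Poisson regression model with bounded coefficients to error $\epsilon\exp(O(\sqrt{\log(1/\epsilon)}))$ when an $\epsilon$ fraction of the labels is corrupted. We prove that the exponential factor is necessary, however the trimming level is tuned. We also determine how the large-sample error depends on the signal strength. Over all signal strengths, the worst-case error of the global optimum is $\tilde\Theta(\epsilon^{3/4})$, and optimal tuning raises the exponent to exactly $2\sqrt2-2$, although error $\tilde O(\epsilon)$ is attainable. The error of the alternating minimization algorithm is unbounded. Finally, we give models with bounded coefficients in which trimming has error close to $\sqrt\epsilon$.

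## 1 Introduction

In a generalized linear model (GLM), a label $y$ is drawn from an exponential family whose natural parameter is a linear function $\beta^{*\top}x$ of the covariates. Suppose that an adversary rewrites an $\epsilon$ fraction of the labels. A standard defense is to discard the observations that fit worst and compute the maximum likelihood estimator (MLE) on the rest.

Awasthi, Das, Kong and Sen [ADKS22] gave a general analysis of this trimmed MLE. For Gaussian and Binomial regression their bounds are linear in $\epsilon$ up to logarithms. For Poisson regression they obtain $\epsilon\exp(O(\sqrt{\log(1/\epsilon)}))$, assuming a sub-Gaussian design and $\|\beta^*\|=O(1)$. The extra factor arises from moment estimates in their proof, so one might expect a sharper analysis or better tuning to remove it.

Our main contribution is to show that neither can, and to find the true error of the estimator. The *trimming level* $\alpha$ is the fraction of points removed in each of the estimator's two trimming steps. It ranges up to a small absolute constant, and [ADKS22] take $\alpha=2\epsilon$.

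**Theorem 1.1 (Informal Theorem).** *Consider Poisson regression with Gaussian design, $d\ge2$, $R=\|\beta^*\|\ge1$ and $n\to\infty$. Under worst-case label corruptions, the globally optimal trimmed MLE has the following error.*

- *For fixed $R$, it is $\Omega\big(\epsilon\exp(R\sqrt{\log(1/\epsilon)/2})\big)$ at every trimming level.*
- *For $\alpha=2\epsilon$ and $R=\rho\sqrt{2\log(1/\epsilon)}$ with $0<\rho<1$, it is $\tilde\Theta(\epsilon^{1-\rho+\rho^2})$. The minimax error is $\tilde\Theta(\epsilon^{1+\rho^2/4})$.*
- *In the worst case over $R$, it is $\tilde\Theta(\epsilon^{3/4})$ for $\alpha=2\epsilon$. It is $\epsilon^{4/5+o(1)}$ for the best level chosen without knowing $R$, and $\epsilon^{2\sqrt2-2+o(1)}$ for the best level chosen knowing $R$.*

*The lower bounds also hold for the iterative algorithm, from every initialization.*

The first item matches the Poisson bound of [ADKS22] up to the constant in the exponent. Beyond bounded $R$, the loss becomes polynomial in $\epsilon$. This does not require extreme counts: the exponent $3/4$ occurs when the mean count is $\epsilon^{-1/4}$. The $\epsilon^{3/4}$ lower bound also holds if points are trimmed by deviance, Pearson residual or fitted value.

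Our second result shows that the iterative algorithm can do much worse than the global optimum, and that two further hypotheses of [ADKS22] are needed.

**Theorem 1.2 (Informal Theorem).** *Let $\alpha=2\epsilon$.*

- *In one-dimensional Poisson regression, the iterative algorithm has error $\Omega(1/\sqrt{\log(1/\epsilon)})$ once $R\ge C\sqrt{\log(1/\epsilon)}$. As $R\to\infty$ its error is at least $(1-o(1))R$, while that of the global optimum tends to zero.*
- *For any $\delta>0$, the trimmed MLE can have error $\Omega(\epsilon^{1/2+\delta})$ with $R<2$. This happens for Poisson regression with a log-concave design, and for a GLM with Gaussian design and a fast-growing variance function. In both models error $\tilde O(\epsilon)$ is attainable.*

All our bounds concern the limit of large $n$. The guarantees of [ADKS22] apply to all sufficiently large $n$, so this suffices to rule out improvements. We do not claim sample complexity bounds.

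**Outline of the paper.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results behind Theorem 1.1, sketches their proofs and proves the main lower bound. Section 5 treats Theorem 1.2. The remaining proofs are in the Appendix.

## 2 Related Work

Trimmed likelihood estimators have long been studied in robust statistics [HL97], and their breakdown points in GLMs are known [MN03]. Our error criterion is the classical maximum asymptotic bias [MYZ89], with an adaptive adversary. Guarantees for iterative trimming appear in [BJK15, SS19, PJL20, CKMY22]. The closest work is [ADKS22]. We know of no later improvement to its Poisson bound for the trimmed MLE, and of no lower bound beyond the minimax $\Omega(\epsilon)$.

Lower bounds for particular methods are known in linear regression. Chen, Koehler, Moitra and Yau [CKMY22] prove one for convex losses. Price, Silwal and Zhou [PSZ22] give a small deterministic data set on which alternating minimization gets stuck. Our trap occurs for Gaussian covariates and an arbitrarily small corruption level.

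Other robust estimators for GLMs include bounded-influence M-estimators [KSC89, CR01] and $\rho$-estimators [BC20]. The former contain a correction term because truncating a skewed score biases it. Lemma A.1 quantifies this familiar effect for the trimmed MLE. The estimator we use as a benchmark is of the probability integral transform type studied by Valdora and Yohai [VY20, VY26], and we claim no novelty for its form. Our minimax lower bound is the standard two-point argument [CGR18].

Lerasle and Roche [LR26] study the role of signal strength for the ordinary Poisson MLE on clean data. They point out that its curvature comes from rare covariates at distance about $\|\beta^*\|$ along the signal, which is also important here. Our upper bound starts from the resilience [SCV17] and stationarity arguments of [ADKS22], and adds a cancellation between the two trimmed tails.

## 3 Preliminaries

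**Definition 3.1 (Generalized linear model).** Labels are integers, with probability mass function $p_\theta(y)=f(y)\exp(y\theta-b(\theta))$, where $b$ is finite on $\mathbb R$ and $b''>0$. The loss is $\ell(\theta,y)=-\log p_\theta(y)\ge0$. Under $P_\beta$, the label given $x$ has law $p_{\beta^\top x}$. Poisson regression has $b(\theta)=e^\theta$ and $f(y)=1/y!$ for $y\ge0$.

Unless stated otherwise, the model is Poisson and $x\sim N(0,I_d)$. All our designs are invariant under orthogonal maps, so we take $\beta^*=Re_1$ and put $z=x_1$. We write $P_*$ and $\mathbb E_*$ for the true model. For a candidate $\beta$, we set
$$\theta^*=Rz,\qquad \theta=\beta^\top x,\qquad \lambda=b'(\theta^*),\qquad \mu=b'(\theta).$$
Thus $\lambda$ is the true mean and $\mu$ is the fitted mean. The *error* of $\beta$ is $\|\beta-\beta^*\|$.

**Definition 3.2 (Corruption model).** An adversary sees $n$ independent samples from $P_*$ and changes at most $\epsilon n$ labels. Covariates are never changed.

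"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all else being fixed. Terms that vanish in this limit are written $o_n(1)$. Upper bounds hold w.h.p. for all corruptions simultaneously.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $q=\bar\Phi^{-1}$. Throughout,
$$L=\log(1/\epsilon),\qquad t=q(\alpha)\sim\sqrt{2\log(1/\alpha)}.$$
The constants $c,C,\alpha_0>0$ are absolute unless a dependence is indicated. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. No constant depends on $d$.

## 4 Poisson Regression with Label Corruption

### 4.1 Estimators and Results

**Definition 4.1 (Trimmed MLE, following Algorithm 1 of [ADKS22]).** Let $S_0$ consist of the $(1-\alpha)n$ points with the smallest $|y_i|$. Let $S(\beta)$ consist of the $(1-2\alpha)n$ points of $S_0$ with the smallest loss under $\beta$. Ties are broken by independent uniform marks $u_i\in[0,1]$. Put
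$$\mathcal L_S(\beta)=\frac1n\sum_{i\in S}\ell(\beta^\top x_i,y_i).$$
All minimization is over a ball $\|\beta\|\le B$ with $R+1\le B<\infty$. Fix a tolerance $\eta=o_n(1)$, such as the value $\epsilon^2/(dn)$ used in [ADKS22].

- A *fixed point* is a $\hat\beta$ that minimizes $\mathcal L_{S(\hat\beta)}(\cdot)$ to within $\eta$.
- The *iterative algorithm* starts at $0$ and replaces $\beta$ by $\arg\min\mathcal L_{S(\beta)}(\cdot)$ until it reaches a fixed point.
- The *global optimum* minimizes $\beta\mapsto\mathcal L_{S(\beta)}(\beta)$. It is also a fixed point.

Our first lower bound applies to a larger class of procedures.

**Definition 4.2 (Trimmed fit).** Fix any integer $k\ge3$. A *rule* is a function $\omega(\theta,y,u)\in\{0,1\}$ such that, for each $y$, the set $\{(\theta,u):\omega=1\}$ is a union of at most $k$ products of intervals. We call $\hat\beta$ an *$\alpha$-trimmed fit* if there is a rule, possibly depending on the data, such that
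$$S=\{i:\omega(\hat\beta^\top x_i,y_i,u_i)=1\}$$
has at least $(1-2\alpha)n$ points and $\hat\beta$ minimizes $\mathcal L_S$ to within $\eta$.

Every fixed point is an $\alpha$-trimmed fit, because $\ell$ is strictly convex in $\theta$. The definition also covers likelihood trimming without the initial step $S_0$, and trimming by deviance, Pearson residual or fitted value.

**Theorem 4.3 (Lower bound for every rule).** *Let $d\ge2$, $\epsilon\le\alpha\le\alpha_0$ and $1\le R\le t$. There is a corruption under which, w.h.p., every $\alpha$-trimmed fit has error at least*
$$cR^{-2}\,\epsilon\,e^{Rt/2-R^2/2}.$$

This bound weakens as $\alpha$ grows. For the trimmed MLE, however, a larger $\alpha$ creates a bias of its own, and the two effects account for the whole error.

**Theorem 4.4 (Bias of trimming and matching upper bounds).** *Let $d\ge1$, $R\ge1$, $2\epsilon\le\alpha\le\alpha_0$ and $0<\zeta\le1/10$. In (b) and (c), assume that $\alpha$ is small enough in terms of $\zeta$. The following hold w.h.p.*

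*(a) On uncorrupted data, every fixed point has error at least $cR^{-3}\alpha e^{-R^2/2}$.*

*(b) If $R\le(1-\zeta)t$, every fixed point has error*
$$\tilde O\big((\epsilon e^{Rt/2}+\alpha)\,e^{-R^2/2}\big).$$

*(c) If $R\ge(1-\zeta)t$, the global optimum has error $\tilde O(e^{-(1/2-\zeta)Rt})$, which is $\tilde O(\alpha^{1-3\zeta})$.*

For $d\ge2$, Theorem 4.3 and part (a) show that (b) is tight. Moreover, one corruption defeats all levels at once, so choosing $\alpha$ from the data does not help.

**Theorem 4.5 (Lower bound for every level).** *Let $d\ge2$, let $\epsilon$ be sufficiently small, and let $1\le R\le\sqrt{L/2}$. Let $t_1>0$ solve $\bar\Phi(t_1)=\epsilon t_1^3e^{Rt_1/2}$, so that $t_1^2+Rt_1=2L+O(\log L)$. There is a corruption under which, w.h.p., every fixed point at every level $\alpha\le\alpha_0$ has error at least*
$$cR^{-2}\,\epsilon\,e^{Rt_1/2-R^2/2}.$$
*For fixed $R$ this is at least $c_R\,\epsilon\exp(R\sqrt{L/2})$.*

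**Corollary 4.6 (Worst-case exponents).** *Let $d\ge2$. Let $\mathrm{err}(\alpha,R)$ be the infimum of the error bounds that the global optimum satisfies w.h.p. under all corruptions. With $R\ge1$, $\alpha\in[2\epsilon,\alpha_0]$ and $\epsilon\to0$,*
$$\sup_R\mathrm{err}(2\epsilon,R)=\tilde\Theta(\epsilon^{3/4}),\qquad \inf_\alpha\sup_R\mathrm{err}=\epsilon^{4/5+o(1)},\qquad \sup_R\inf_\alpha\mathrm{err}=\epsilon^{2\sqrt2-2+o(1)}.$$

These losses are due to the estimator, as the following benchmark shows.

**Proposition 4.7 (Attainable error).** *There is a convex M-estimator whose error is w.h.p. $O(\epsilon\sqrt L)$ for every $\beta^*$, and $O(\epsilon\sqrt L\,Re^{-R^2/8})$ when $1\le R\le\sqrt{2L}$, for all sufficiently small $\epsilon$. For $d\ge2$, no estimator guarantees error $c\epsilon e^{-R^2/8}$ throughout the unit ball around $Re_1$.*

### 4.2 Proof Sketch

**Corruptions can hide among noisy labels.** A procedure that removes a $2\alpha$ fraction of the data must keep most of any region whose mass is a large multiple of $\alpha$. We choose a region with $z\approx t$, where labels have standard deviation about $e^{Rt/2}$. There the adversary replaces typical low labels by typical high labels, but only when $x_2\ge1$. This creates a score of order $\epsilon e^{Rt/2}$ in direction $e_2$. A rule sees $x$ only through $\hat\beta^\top x$, so it cannot cancel a score orthogonal to $\hat\beta$. The score must be absorbed by moving $\hat\beta$, against a curvature of about $e^{R^2/2}$. The resulting error is largest at $R=t/2$, where it is about $\epsilon\alpha^{-1/4}$.

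**Trimming more creates bias.** For a given $x$, the accepted labels form an interval, and the Poisson score telescopes over it. At the fitted model, the conditional mean of the trimmed residual is never positive. After integration against $z$, the contribution of $z>0$ outweighs that of $z<0$ and leaves a score of size at least $\alpha/R$.

**Nothing else contributes.** Resilience alone bounds the effect of discarding clean points by about $\alpha e^{Rt/2}$. But the two ends of the accepted interval have nearly equal likelihood, so their contributions nearly cancel. This reduces the bound to about $\alpha$.

### 4.3 Proof of the Lower Bound for Every Rule

The next two lemmas hold for every GLM in Definition 3.1.

**Lemma 4.8 (Changing the parameter).** *Let $r=\|\beta-\beta^*\|$, and suppose that $\mathbb E[b''(\beta'^\top x)xx^\top]\preceq MI$ for all $\beta'$ between $\beta^*$ and $\beta$. For every unit vector $v$ and every $\omega=\omega(\theta,y,u)\in[0,1]$,*
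$$\mathbb E\big[|\lambda-\mu|\,|v^\top x|\big]\le Mr,\qquad \big|\mathbb E_*[\omega(y-\mu)v^\top x]-\mathbb E_\beta[\omega(y-\mu)v^\top x]\big|\le3Mr.$$

*Proof.* For the first bound, write $\mu-\lambda$ as an integral along the segment and apply Cauchy–Schwarz.

For the second, fix $x$ with $\theta\ne\theta^*$. The difference $p_\theta(y)-p_{\theta^*}(y)$ changes sign only at $y_0=(b(\theta)-b(\theta^*))/(\theta-\theta^*)$. Hence
$$\sum_y|y-y_0|\,|p_\theta(y)-p_{\theta^*}(y)|=|\mu-\lambda|.$$
By convexity, $y_0$ lies between $\lambda$ and $\mu$. Therefore $\sum_y|y-\mu|\,|p_\theta(y)-p_{\theta^*}(y)|\le3|\mu-\lambda|$, and the first bound applies. ∎

**Lemma 4.9 (Hiding corruptions).** *Let $d\ge2$, let the design be invariant under orthogonal maps, and let $R\ge1/2$ and $\epsilon\le\alpha$. Suppose that for some $r_0\in(0,1/4]$, $M\ge1$ and $\sigma>0$:*

1. *$\mathbb E\sup_{\|\beta-\beta^*\|\le2r_0}b''(\beta^\top x)\|x\|^2<\infty$, and $\mathbb E[b''(\beta^\top x)xx^\top]\preceq MI$ whenever $\|\beta-\beta^*\|\le r_0$.*
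2. *There is a set $W\subseteq\{x:x_2\ge1\}$ of probability $12\alpha$ on which both $\pi_+(x)=P_*(y\ge\lambda+\sigma\mid x)$ and $\pi_-(x)=P_*(y\le\lambda-\sigma\mid x)$ are at least $1/4$.*

*Then there is a corruption under which, w.h.p., every $\alpha$-trimmed fit has error greater than $\min\{r_0,\epsilon\sigma/(16M)\}$.*

*Proof.* **The corruption.** Let $\kappa=\epsilon/(6\alpha)\le1/6$, and define
$$\chi(x,y)=\mathbf 1_W(x)\left(\frac{\mathbf 1\{y\ge\lambda+\sigma\}}{4\pi_+(x)}-\frac{\mathbf 1\{y\le\lambda-\sigma\}}{4\pi_-(x)}\right),\qquad dQ=(1+\kappa\chi)\,dP_*.$$
We have $|\chi|\le1$, $\mathbb E_*[\chi\mid x]=0$ and $\mathbb E_*|\chi|=6\alpha$. So $Q$ is a distribution with the correct covariate law, at total variation distance $\epsilon/2$ from $P_*$. By coupling the conditional label laws, the adversary produces independent samples from $Q$. W.h.p. this changes fewer than $\epsilon n$ labels.

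Suppose that $\beta$ is an $\alpha$-trimmed fit with rule $\omega$ and error $r\le\min\{r_0,\epsilon\sigma/(16M)\}$. Facts D.1 and D.2 give
$$\mathbb E_Q[\omega(y-\mu)x]=o_n(1),\qquad \mathbb E_Q[1-\omega]\le2\alpha+o_n(1).\tag{1}$$
Since $dQ/dP_*\ge5/6$, it follows that $\mathbb E_*[1-\omega]\le3\alpha$.

Let $v$ be the unit vector proportional to $(-\beta_2,\beta_1,0,\dots,0)$. Then $v\perp\beta$ and $\|v-e_2\|\le|\beta_2|/\beta_1\le4r$.

**The clean part of the score.** Reflecting $x$ in $v^\perp$ preserves $P_\beta$, $\omega$ and $\mu$, and negates $v^\top x$. Thus $\mathbb E_\beta[\omega(y-\mu)v^\top x]=0$. Lemma 4.8 gives $\mathbb E_*[\omega(y-\mu)v^\top x]\ge-3Mr$.

**The corrupted part of the score.** Decompose
$$(y-\mu)v^\top x=(y-\lambda)x_2+(y-\lambda)(v-e_2)^\top x+(\lambda-\mu)v^\top x.$$
By Cauchy–Schwarz and Lemma 4.8, the last two terms have $L^1(P_*)$ norms at most $4r\sqrt M$ and $Mr$. For the first term, $\chi\cdot(y-\lambda)x_2\ge\sigma|\chi|$ pointwise, and $\mathbb E_*[\omega|\chi|]\ge6\alpha-3\alpha$.

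**Combining the two parts.** We obtain
$$\mathbb E_Q[\omega(y-\mu)v^\top x]\ge3\kappa\alpha\sigma-3Mr-5\kappa Mr\ge\frac{\epsilon\sigma}2-4Mr\ge\frac{\epsilon\sigma}4,$$
which contradicts (1). ∎

*Proof of Theorem 4.3.* We have $\mathbb E[e^{\beta^\top x}xx^\top]=e^{\|\beta\|^2/2}(I+\beta\beta^\top)$. So condition 1 holds with
$$r_0=1/(4R),\qquad M=CR^2e^{R^2/2}.\tag{2}$$
Take $W=\{z\ge s,\ x_2\ge1\}$, where $s=q(12\alpha/\bar\Phi(1))=t-O(1/t)$ by Fact D.3. On $W$ we have $\lambda\ge e^{Rs}$, which is large when $\alpha_0$ is small. Since $\bar\Phi(1/2)>1/4$, the central limit theorem gives condition 2 with $\sigma=\frac12e^{Rs/2}\ge ce^{Rt/2}$.

Finally, $\epsilon e^{Rt/2-R^2/2}\le\epsilon e^{t^2/8}\le1$, so the claimed bound is below $r_0$. Lemma 4.9 completes the proof. ∎

## 5 Results for Strong Signals and Other Models

By Theorem 4.4(c), the global optimum is very accurate for strong signals. The iterative algorithm need not come near it.

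**Theorem 5.1 (Failure of alternating minimization).** *Let $d=1$, $2\epsilon\le\alpha\le\alpha_0$ and $\beta^*=R=mt$, where $m\ge C(\alpha/\epsilon)^4$. Let the adversary set $y_i=0$ whenever $x_i>q(\epsilon/2)$. Then w.h.p. every iterate of the algorithm is less than*
$$\bar\beta=\frac{Rt}{\sqrt{t^2+\log m}}.$$
*In particular, its error is at least $\frac R4\min\{1,(\log m)/t^2\}$.*

When the coefficient is too small, the large clean counts fit so badly that many corrupted zeros survive trimming. These zeros then keep the next coefficient too small. The proof is in Appendix B.

We now return to bounded signals. The first model below satisfies the conditions on the exponential family in Theorem 4.5 of [ADKS22], except for the upper bound on $b''$. The second replaces the sub-Gaussian design in their Poisson theorem by an isotropic log-concave one.

**Theorem 5.2 (Polynomial loss with a bounded signal).** *Let $d=2$ and $\epsilon\le\alpha\le\alpha_0$. In each model below, there is a corruption under which w.h.p. every $\alpha$-trimmed fit has error at least the stated amount.*

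*(a) Gaussian design, $b(\theta)=\sum_{j\in\mathbb Z}e^{-j^2/2}(e^{j\theta}-1)$ and $1/2\le R<1$: error $c_R\,\epsilon\,\alpha^{-R^2/2}$.*

*(b) Poisson regression, design density proportional to $e^{-\sqrt3\|x\|}$ and $1/2\le R<\sqrt3$: error $c_R\,\epsilon\,\alpha^{-R/(2\sqrt3)}$.*

*In both models, the estimator of Proposition 4.7 has error $O(\epsilon L)$.*

*Proof.* We apply Lemma 4.9. The last assertion is proved in Appendix C.

(a) This is the family of $y=\sum_jjN_j$ with independent $N_j\sim\mathrm{Poi}(e^{j\theta-j^2/2})$. Its $k$-th cumulant is
$$b^{(k)}(\theta)=e^{\theta^2/2}\sum_jj^ke^{-(j-\theta)^2/2}.$$
In particular, $b''(\theta)=\Theta((1+\theta^2)e^{\theta^2/2})$. Condition 1 holds with $r_0=(1-R)/4$ and $M=O_R(1)$. The standardized cumulants of order at least three vanish as $\theta\to\infty$, so $y$ is asymptotically normal. With $W$ and $s$ as in the proof of Theorem 4.3, condition 2 holds with $\sigma=cse^{R^2s^2/4}\ge c'\alpha^{-R^2/2}$.

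(b) Condition 1 holds with $r_0=(\sqrt3-R)/8$ and $M=O_R(1)$. Choose $s>0$ so that $W=\{x_1\ge s,\ x_2\ge1\}$ has probability $12\alpha$. Since $W$ contains $[s,s+1]\times[1,2]$, we have $\alpha\ge ce^{-\sqrt3s}$. Condition 2 holds with $\sigma=\frac12e^{Rs/2}\ge c\alpha^{-R/(2\sqrt3)}$. ∎

## 6 Conclusion

The form of the Poisson guarantee in [ADKS22] is the best possible for the trimmed MLE. Dropping the assumption on the signal, the design or the variance function costs a power of $\epsilon$ that other estimators avoid. Two questions remain open. For $\alpha=2\epsilon$, the iterative algorithm is accurate when $R\le(1-\zeta)t$ and can fail when $R\ge Ct$, and we have not located the transition. We also have not determined the sample size at which the upper bounds of Theorem 4.4 take effect.

## Appendix A. Poisson Regression Proofs

Let $\beta\ne0$ be a fixed point. Write $\tau$ for the largest label in $S_0$, $T$ for the largest loss in $S(\beta)$, and $h=e^{-T}$. Up to a null set, the associated rule is
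$$\omega=\mathbf 1\{y\le K,\ p_\theta(y)>h\},\tag{3}$$
where $K=K(u)\in\{\tau-1,\tau\}$ records the tie-breaking. Given $x$ and $u$, the accepted labels form an interval $[y_-,y_+]$, possibly empty. For a Poisson mass function $p$ with mean $\mu$, the identity $yp(y)=\mu p(y-1)$ gives
$$\sum_{y=y_-}^{y_+}(\mu-y)p(y)=\mu\big(p(y_+)-p(y_--1)\big).\tag{4}$$

### A.1 Bias of Trimming

**Lemma A.1 (Trimmed score at the fitted model).** *Let $\|\beta\|\ge1/2$ and $\alpha\le\alpha_0$. Let $\omega$ have the form (3), with $P_\beta(y>K)\ge0.99\alpha$ and $P_\beta(\omega=0)\le2.01\alpha$. Then*
$$\mathbb E_\beta[\omega(\mu-y)\theta]\ge\tfrac12\alpha\log(1/\alpha).$$

*Proof.* In this proof, write $\varrho=\|\beta\|$ and $\theta=\varrho z$ with $z$ standard normal. All $o(\cdot)$ terms refer to $\alpha\to0$ and are uniform in $\varrho,K,h$. Define
$$F(\theta)=1-\mathbb E_u\sum_{y\le K}(p_\theta(y)-h)_+.$$
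This function is locally Lipschitz, and $F'(\theta)=\mathbb E_\beta[\omega(\mu-y)\mid\theta]$ almost everywhere. By (4), $F'\ge0$, because $p_\theta(y_--1)\le h<p_\theta(y_+)$. We must bound $\mathbb E[\theta F'(\theta)]$ from below.

**1. $F(\varrho)=o(1)$.** Some $z\in[1,2]$ has conditional rejection probability at most $15\alpha$. At this point $\mu\ge1$. Unimodality gives $p_\theta(y)\le1/(y-\mu)$ for $y>\mu$, so every $y\ge\mu+1/h$ is rejected. For each fixed $A$, the central limit theorem and compactness give
$$\inf_{\mu\ge1}\Pr\big(\mathrm{Poi}(\mu)\ge\mu+A\sqrt\mu\big)>0.$$
Hence $h\sqrt\mu=o(1)$. By Chebyshev's inequality, for every $A$,
$$F(\varrho)\le F(\theta)\le15\alpha+\sum_y\min\{p_\theta(y),h\}\le15\alpha+(2A\sqrt\mu+1)h+A^{-2}.$$
This proves the claim.

**2. $F(\varrho s)=1-o(1)$ for $s=q(0.9\alpha)$.** Put $s'=q(0.95\alpha)$. Since $P_\beta(y\ge\tau)\ge0.99\alpha$, Fact D.4 gives $\tau\le e^{\varrho s'}$. The same fact then gives $P_\beta(y\le\tau,\ s'<z<s)=o(\alpha)$. The strip $s'<z<s$ has mass $0.05\alpha$, and $P_\beta(y\le\tau\mid z)$ decreases in $z$. Therefore $1-F(\varrho s)\le P_\beta(y\le\tau\mid z=s)=o(1)$.

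**3. The positive part.** The function $z\phi(z)$ decreases on $[1,\infty)$, and $s\phi(s)\ge0.9\alpha s^2$. Thus
$$\mathbb E[\theta F'(\theta)\mathbf 1\{z>0\}]=\int_0^\infty z\phi(z)\,dF(\varrho z)\ge s\phi(s)\big(F(\varrho s)-F(\varrho)\big)\ge(1.8-o(1))\,\alpha\log\frac1\alpha.$$

**4. The negative part.** Since $P_\beta(y>\tau)\le2.01\alpha$, Fact D.4 gives $\tau\ge e^{\varrho q(3\alpha)}$, and then $P_\beta(y>K,\ z<0)=o(\alpha)$. Hence $E=\{\omega=0,\ z<0\}$ has probability at most $(2.01-0.99+o(1))\alpha\le1.1\alpha$.

Let $X=y|\theta|\mathbf 1\{z<0\}$. For $z<0$ we have $\mathbb E_\beta[e^X\mid z]=e^{1-\mu}$, so $\mathbb E_\beta e^X\le e$. Also, $F'(\theta)=\mathbb E_\beta[(1-\omega)(y-\mu)\mid\theta]\le\mathbb E_\beta[(1-\omega)y\mid\theta]$. By Jensen's inequality,
$$\mathbb E[|\theta|F'(\theta)\mathbf 1\{z<0\}]\le\mathbb E_\beta[X\mathbf 1_E]\le P_\beta(E)\log\frac e{P_\beta(E)}\le(1.1+o(1))\,\alpha\log\frac1\alpha.$$
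Subtracting this from the positive part proves the lemma. ∎

*Proof of Theorem 4.4(a).* Take $M$ from (2), and suppose that a fixed point $\beta$ has error $r\le\alpha/(400RM)$. We have $\mathbb Ee^{\beta'^\top x}\le M$ along the segment from $\beta^*$ to $\beta$. So the usual Poisson coupling and Cauchy–Schwarz give
$$d_{TV}(P_\beta,P_*)\le\mathbb E|\lambda-\mu|\le Mr\le\alpha/400.$$
The empirical frequencies of $\{y>K\}$ and $\{\omega=0\}$ are $\alpha$ and $2\alpha$. By Fact D.1, the hypotheses of Lemma A.1 hold. With $v=\beta/\|\beta\|$, Lemmas A.1 and 4.8 give
$$\mathbb E_*[\omega(\mu-y)v^\top x]\ge\frac{\alpha\log(1/\alpha)}{4R}-3Mr\ge\frac\alpha R.\tag{5}$$
Facts D.1 and D.2 say that the left side is $o_n(1)$, a contradiction. ∎

*Proof of Theorem 4.5.* Put $\alpha_1=\bar\Phi(t_1)$. For small $\epsilon$, the equation for $t_1$ gives $R\le t_1$ and $\epsilon\le\alpha_1\le\alpha_0$. Use the corruption $Q$ from Theorem 4.3 at level $\alpha_1$. A fixed point at a level $\alpha\le\alpha_1$ is an $\alpha_1$-trimmed fit, so it satisfies the bound.

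Now let $\alpha_1<\alpha\le\alpha_0$, and suppose that a fixed point has error $r\le\alpha/(400RM)$. Since $d_{TV}(Q,P_*)=\epsilon/2\le\alpha/400$, Lemma A.1 still applies and (5) holds. Replacing $P_*$ by $Q$ changes the left side of (5) by at most
$$\kappa\,\mathbb E_*\big[\mathbf 1_W|y-\mu|\,|v^\top x|\big]\le Mr+2\epsilon\,\mathbb E\big[\sqrt\lambda\,|v^\top x|\;\big|\;W\big]\le Mr+C\epsilon t_1e^{Rt_1/2}.$$
For the last step, recall that $W=\{z\ge s,\ x_2\ge1\}$ with $s=t_1-O(1/t_1)$. Given $W$, the excess $z-s$ is stochastically dominated by an exponential variable of rate $s$, and $R/2\le t_1/2$.

The final term equals $C\alpha_1/t_1^2$, so the total change is at most $\alpha/(2R)$. This contradicts Facts D.1 and D.2, which hold uniformly over all levels. Hence $r>\alpha_1/(400RM)$, which implies the stated bound. For fixed $R$ we have $t_1=\sqrt{2L}-O_R(1)$, which gives the last assertion. ∎

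### A.2 Upper Bounds

Here $A\lesssim A'$ means $A\le Ct^CA'$. Put
$$\Lambda=e^{Rt},\qquad H=e^{R^2/2},\qquad \xi=\frac{|y-\lambda|}{\sqrt{\max\{\lambda,1\}}}.$$
For a fixed point $\beta$, write $S=S(\beta)$, $\beta-\beta^*=rv$ with $\|v\|=1$, and $\delta=rv^\top x$. We use Fact D.1 to pass between sample averages and expectations, and Fact D.5 to bound sums over small sets. We also use
$$\ell(\theta,y)-\ell(\theta^*,y)=\lambda(e^\delta-1-\delta)-(y-\lambda)\delta,\tag{6}$$
$$\ell(\theta,y)\ge\mu-y+y\log(y/\mu)\ge(\sqrt y-\sqrt\mu)^2.\tag{7}$$

*Proof of Theorem 4.4(b) and (c).*

**1. Curvature on the clean points.** Let $G$ consist of the uncorrupted points of $S$ with $z_i\le t$. Then $|G|\ge(1-4\alpha)n$ and $|S\setminus G|\le2\alpha n$.

Let $s=\min\{R,(1-\zeta)t\}$. For small $\alpha$ we have $\bar\Phi(s)\ge50\alpha$. By Fact D.3, at least $n\bar\Phi(s)/12$ points of $G$ satisfy $z_i\ge s$ and $|v^\top x_i|\ge1/2$. On these points, the first term of (6) is at least $ce^{Rs}\min\{r,r^2\}$. It is nonnegative on all other points.

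For the second term, $\mathbb E_*[(y-\lambda)x\mathbf 1\{z\le t\}]=0$, and $|y-\lambda|\le\sqrt\Lambda\,\xi$ when $z\le t$. Removing at most $4\alpha n$ points therefore leaves an average of size $\lesssim\alpha\sqrt\Lambda\,r$. Hence
$$\mathcal L_G(\beta)-\mathcal L_G(\beta^*)\ge c\,\bar\Phi(s)e^{Rs}\min\{r,r^2\}-Ct^C\alpha\sqrt\Lambda\,r.\tag{8}$$

**2. Proof of (c).** The set $S_0$ contains at least $(1-2\alpha)n$ uncorrupted points. Complete $G$ to that size with a set $G'$ of them, so that $|G'|\le2\alpha n$. Global optimality and $\ell\ge0$ give $\mathcal L_G(\beta)\le\mathcal L_{G\cup G'}(\beta^*)$. Thus the left side of (8) is at most $\mathcal L_{G'}(\beta^*)\lesssim\alpha R$.

Since $\bar\Phi(s)e^{Rs}\ge\alpha\Lambda^{1-\zeta}$, we obtain
$$\Lambda^{1-\zeta}\min\{r,r^2\}\lesssim\sqrt\Lambda\,r+R.$$
For small $\alpha$ this excludes $r\ge1$. As $R\le\Lambda^\zeta$, it then gives $r\lesssim\Lambda^{\zeta-1/2}$, which is (c).

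**3. Localization for (b).** From now on $R\le(1-\zeta)t$. The quantity
$$\nu=\alpha\Lambda/H\le e^{-(t-R)^2/2}\le e^{-\zeta^2t^2/2}$$
is smaller than any fixed negative power of $t$ when $\alpha$ is small.

At least $\alpha n/2$ uncorrupted labels are at least $\tau$. By Fact D.4, $\tau\le e^{Rq(\alpha/3)}\le C\Lambda$. Every point of $S$ satisfies $\ell(\theta^*,y)\le\lambda+\tau|\theta^*|+\tau\log\tau$. By approximate optimality, the left side of (8) is at most
$$\eta+\mathcal L_{S\setminus G}(\beta^*)\lesssim\alpha\Lambda.$$
Now $s=R$, so $H\lesssim\bar\Phi(s)e^{Rs}$. Thus $\min\{r,r^2\}\lesssim\nu r+\nu$, and $r\lesssim\sqrt\nu$.

**4. The stationarity equation.** At least $\alpha n/2$ uncorrupted points lie in $S_0\setminus S$, and they have loss at least $T$. All but $\alpha n/3$ uncorrupted points satisfy both $\lambda\le C\Lambda$ and $\ell(\theta^*,y)+\xi+|v^\top x|\lesssim1$. Applying (6) to a point in both groups gives
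$$T\lesssim1+\Lambda r^2.\tag{9}$$
By (7), every pair accepted by $\omega$ satisfies
$$|y-\mu|\le2\sqrt{\tau T}+T\lesssim\sqrt\Lambda+\Lambda r.$$

Apply the same rule $\omega$ to the original, uncorrupted sample. This changes at most $\epsilon n$ terms of the score. Over any $\epsilon n$ points, $\frac1n\sum|v^\top x_i|\le C\epsilon\sqrt L$. Facts D.1 and D.2 therefore give
$$P_*(\omega=0)\le3\alpha,\qquad \big|\mathbb E_*[\omega(y-\mu)v^\top x]\big|\lesssim\epsilon\sqrt L\,(\sqrt\Lambda+\Lambda r).$$

The Hessian formula preceding (2) gives $\mathbb E[(\mu-\lambda)v^\top x]\ge cHr$. Fact D.5 gives $\mathbb E_*[(1-\omega)|\mu-\lambda|\,|v^\top x|]\lesssim\alpha\Lambda r$. Since $\epsilon\sqrt L\lesssim\alpha$ and $\alpha\Lambda=\nu H$, the error terms proportional to $r$ can be absorbed. We get
$$Hr\lesssim\epsilon\sqrt{L\Lambda}+\mathbb E\big[|J|\,|v^\top x|\big],\qquad J=\mathbb E_*[(1-\omega)(y-\lambda)\mid x,u].\tag{10}$$
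By Fact D.5, the last expectation is $\lesssim\alpha\sqrt\Lambda$. Hence $r\lesssim\nu/\sqrt\Lambda$, and (9) improves to $T\lesssim1$.

**5. Cancellation between the tails.** Fix $x$ and $u$, and write $p=p_{\theta^*}$. If no label is accepted, then $J=0$. Otherwise let $j=y_++1$ and $N=j-y_-$. By (4),
$$J=\lambda p(y_+)-\lambda p(y_--1)=jp(j)-y_-p(y_-).$$
The ratio $p_\theta(y)/p(y)$ is proportional to $e^{y\delta}$. Since $p_\theta(y_+)\ge p_\theta(y_--1)$, we have $p(y_+)\ge(1-N|\delta|)p(y_--1)$. Thus
$$J\ge-N|\delta|\,\lambda p(y_--1).$$
If $y_+=K$, then $J\le\lambda p(K)$. If $y_+<K$, then $p_\theta(y_-)\ge p_\theta(j)$, and the same comparison gives
$$J\le Np(j)+N|\delta|\,jp(j).$$

We now bound these terms. By (7), $\sqrt{y_+}-\sqrt{y_-}\le2\sqrt T$, so $N\lesssim\sqrt j\lesssim\sqrt\Lambda$. By (4),
$$\lambda p(y_--1)=\sum_{y<y_-}(\lambda-y)p(y),\qquad jp(j)=\sum_{y\ge j}(y-\lambda)p(y).$$
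Both sums are at most $\mathbb E_*[(1-\omega)|y-\lambda|\mid x,u]$. Furthermore,
$$\sqrt j\,p(j)\le\mathbb E_*[(1-\omega)(2+\xi)\mid x,u].$$
For $j\ge\lambda$, this follows by dividing the second identity by $\sqrt j$. For $j<\lambda$, the left side is at most $1$ by Stirling's formula, while $P_*(y\ge j\mid x)\ge1/2$. Altogether,
$$|J|\lesssim\lambda p(K)+\mathbb E_*\big[(1-\omega)\big(1+\xi+\sqrt\Lambda\,|\delta|\,|y-\lambda|\big)\;\big|\;x,u\big].$$

By Fact D.5, the second term contributes $\lesssim\alpha+\alpha\Lambda r$ to (10). For the first, let $\pi(z)=P_*(y>K\mid z)$, so that $\pi'(z)=R\,\mathbb E_u[\lambda p(K)]$. Since $\mathbb E[|v^\top x|\mid z]\le2+z^2$, Gaussian integration by parts gives
$$\mathbb E[\lambda p(K)|v^\top x|]\le\mathbb E[\pi'(z)(2+z^2)]=\mathbb E[\pi(z)z^3]\lesssim\alpha,$$
where we used $P_*(y>K)\le3\alpha$.

So (10) becomes $Hr\lesssim\epsilon\sqrt{L\Lambda}+\alpha+\nu Hr$. Absorbing the last term proves (b). ∎

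### A.3 Worst-Case Exponents

*Proof of Corollary 4.6.* The maximum of $e^{Rt/2-R^2/2}$ is $e^{t^2/8}=\tilde\Theta(\alpha^{-1/4})$, attained at $R=t/2$. Apply Theorem 4.3 at this $R$, and Theorem 4.4(a) at $R=1$. This gives
$$\sup_R\mathrm{err}(\alpha,R)=\tilde\Omega(\epsilon\alpha^{-1/4}+\alpha).$$
Theorem 4.4(b) and (c) give the upper bound $\tilde O(\epsilon\alpha^{-1/4}+\alpha^{1-3\zeta})$ for each fixed $\zeta$ and small $\alpha$. Taking $\alpha=2\epsilon$ and $\zeta=1/20$ proves the first claim. The two terms balance at $\alpha=\epsilon^{4/5}$, and letting $\zeta\to0$ proves the second.

For the third, write $R=\rho\sqrt{2L}$ and let $s>0$ solve $s^2+\rho s=1$. Then
$$1-\rho s+\rho^2=s^2+\rho^2=2s^2+s^{-2}-2\ge2\sqrt2-2,$$
with equality at $\rho=2^{1/4}-2^{-1/4}<1/2$. At this $\rho$, Theorem 4.5 has $t_1=(s+o(1))\sqrt{2L}$ and gives the lower bound.

For the upper bound take $\zeta=1/200$. If $\rho\le0.7$, choose $\alpha=\epsilon^{s^2}$. Then $\rho/s<0.99$, and Theorem 4.4(b) gives error $\tilde O(\epsilon^{s^2+\rho^2})$. If $\rho>0.7$, choose $\alpha=\epsilon^{0.85}$. Part (b) then gives an exponent of at least $\min\{1-\rho\sqrt{0.85}+\rho^2,\ 0.85\}>0.84$. Part (c) gives at least $0.85(1-3\zeta)>0.83$. Both exceed $2\sqrt2-2$. ∎

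## Appendix B. Failure of Alternating Minimization

*Proof of Theorem 5.1.* W.h.p. the adversary changes fewer than $\epsilon n$ labels. We show that w.h.p. $\mathcal L_{S(\beta)}'(\bar\beta)>0$ for every $\beta\le\bar\beta$. By convexity the next iterate is then below $\bar\beta$, and induction from $0$ proves the theorem.

Let $z_0=q(\epsilon/2)$ and $w=\sqrt{t^2+\log m}$, so that $\bar\beta=Rt/w$. Fix $\beta\le\bar\beta$ and put $S=S(\beta)$.

**1. The loss threshold is large.** Let $Y=e^{Rs}$ be the largest label among the points of $S$ with $z>0$. The largest $\alpha n$ labels are removed, and only $2\alpha n$ points are removed in total. Fact D.4 therefore gives $q(3\alpha)\le s\le q(\alpha/2)$, so $|s-t|\le C/t$. In particular, $Y$ ranges over a finite set independent of $n$, and the law of large numbers applies to all the sums below simultaneously.

By Fact D.3, $z_0^2\le t^2+2\log(2\alpha/\epsilon)\le t^2+\frac12\log m$. Thus $z_0/w\le1-(\log m)/(4w^2)$. Since $t$ and $m$ exceed large constants,
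$$Rs-\bar\beta z_0\ge m\left(\frac{t^2\log m}{4(t^2+\log m)}-C\right)\ge2m+1.\tag{11}$$
The point with label $Y$ is uncorrupted, so its fitted mean is at most $e^{\bar\beta z_0}$. By (7) and (11), its loss is at least $2mY$.

**2. Many corrupted points survive.** A corrupted point has label $0$, belongs to $S_0$, and has loss at most $e^{\bar\beta z}$. So $S$ contains every point with $z_0<z\le z_1$, where
$$z_1=\frac{\log(mY)}{\bar\beta}=\frac wt\Big(s+\frac{\log m}R\Big).$$
By (11), $z_1-1/\bar\beta>z_0$. Also,
$$z_1^2\le w^2(1+C/t^2)^2\le s^2+C'+\tfrac32\log m.$$
These points contribute to $\mathcal L_S'(\bar\beta)=\frac1n\sum_{i\in S}(e^{\bar\beta z_i}-y_i)z_i$ at least
$$\int_{z_1-1/\bar\beta}^{z_1}e^{\bar\beta z}z\phi(z)\,dz-o_n(1)\ge\frac{mY}{e\bar\beta}z_1\phi(z_1)-o_n(1)\ge cm^{1/4}\,\frac{Ys\phi(s)}R.$$

**3. The clean points cannot compensate.** Points with $z<0$ contribute at least $-1$ in total, since each term is at least $-|z_i|$. For $z>0$, use $\mathbb E_*[((y+1)(y+2))^{-1}\mid z]\le\lambda^{-2}$ to obtain
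$$\mathbb E_*[y\mathbf 1\{y\le Y\}\mid z]=\lambda P_*(y\le Y-1\mid z)\le\min\{\lambda,2Y^2/\lambda\}\le2Ye^{-R|z-s|}.$$
Moreover, $z\phi(z)\le s\phi(s)e^{(s+1)|z-s|}$ and $R\ge2(s+1)$. So the clean points with $z>0$ contribute at least $-8Ys\phi(s)/R-o_n(1)$.

Finally, $Ys\phi(s)/R\ge1$. The contribution from step 2 therefore dominates when $m$ exceeds a large constant. The stated error bound follows from $1-t/w\ge(\log m)/(2w^2)$. ∎

## Appendix C. Attainable Error

*Proof of Proposition 4.7 and of the last assertion of Theorem 5.2.* Define
$$\psi(\theta,y)=\mathbb E_{y'\sim p_\theta}\operatorname{sign}(y'-y).$$
This function is continuous and nondecreasing in $\theta$, with values in $[-1,1]$. The estimator minimizes the convex function $\frac1n\sum_i\int_0^{\beta^\top x_i}\psi(\theta,y_i)\,d\theta$.

Let $g(\theta,\theta^*)=\mathbb E_{y\sim p_{\theta^*}}\psi(\theta,y)$. It vanishes at $\theta=\theta^*$ and is nondecreasing in $\theta$. Corruptions change the gradient of the objective by at most $\epsilon'$, where $\epsilon'=C\epsilon\sqrt L$ for the Gaussian design and $\epsilon'=C\epsilon L$ for the design of Theorem 5.2(b). By convexity and Fact D.1, the error is w.h.p. at most $r$ if
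$$\inf_{\|v\|=1}\mathbb E\big[g(\theta^*+rv^\top x,\theta^*)\,v^\top x\big]>\epsilon'.\tag{12}$$
The integrand is nonnegative.

**Bounded signals.** At $\theta=\theta^*$ we have $\partial_\theta g=\frac12\mathbb E|y'-y|>0$, and this derivative is continuous. Restrict (12) to $\{\|x\|\le2,\ |v^\top x|\ge1\}$. In the models of Theorem 5.2, this shows that its left side is at least $cr$ for small $r$. The error is therefore $O(\epsilon L)$.

**Poisson regression with Gaussian design.** Here $\partial_\theta g=\mu\Pr(y-y'\in\{0,1\})$. Suppose that $\lambda\ge1$ and $|\theta-\theta^*|\le\lambda^{-1/2}$. By Stirling's formula, both mass functions are at least $c/\sqrt\lambda$ on the integers in $[\lambda,\lambda+\sqrt\lambda]$. So $\partial_\theta g\ge c\sqrt\lambda$. By monotonicity,
$$|g|\ge c\min\{1,\sqrt\lambda\,|\theta-\theta^*|\}\qquad\text{whenever }\lambda\ge1.$$
By Fact D.3, the left side of (12) is at least $c\bar\Phi(s)\min\{1,re^{Rs/2}\}$ for every $s\ge0$. The error is thus at most $C\epsilon'e^{-Rs/2}/\bar\Phi(s)$, provided that $\bar\Phi(s)\ge C\epsilon'$. Taking $s=0$ and $s=R/2$ gives the two upper bounds.

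**Minimax lower bound.** For $\beta=\beta^*+re_2$ with $r\le1$, the Hellinger bound gives
$$d_{TV}(P_\beta,P_*)\le\mathbb E|\sqrt\lambda-\sqrt\mu|\le Cre^{R^2/8}.$$
For $r=c\epsilon e^{-R^2/8}$ this is at most $\epsilon/2$. The two laws have the same covariate distribution, so the adversary can w.h.p. turn a sample from one into a sample from the other. No estimator has error below $r/2$ w.h.p. at both parameters. ∎

## Appendix D. Auxiliary Lemmas

**Fact D.1 (Uniform laws of large numbers).** *Let $(x_i,y_i,u_i)$ be i.i.d. Let $g_a(x,y)$ be continuous in a parameter $a$ from a compact set, with an integrable envelope. Then averages of $\omega(\beta^\top x,y,u)g_a(x,y)$ converge in probability to their expectations, uniformly in $a$, $\beta$ and the rule $\omega$. Also, uniformly in $a$,*
$$\max_{|I|\le\gamma n}\frac1n\sum_{i\in I}|g_a(x_i,y_i)|\le\sup_{\Pr(E)\le\gamma}\mathbb E[\mathbf 1_E|g_a|]+o_n(1).$$

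*Proof.* By compactness and dominated convergence, it suffices to treat finitely many functions $g$. Approximate each in $L^1$ by a simple function supported on finitely many labels. On those labels, the acceptance sets are Boolean combinations of boundedly many halfspaces in $(x,u)$. They form a VC class, which gives the first claim. For the second, bound the left side by $\gamma A+\frac1n\sum_i(|g(x_i,y_i)|-A)_+$, where $A$ is an upper $\gamma$-quantile of $|g|$. ∎

**Fact D.2 (Approximate minimizers are stationary).** *Assume the integrability hypothesis in condition 1 of Lemma 4.9. W.h.p., uniformly over sets $S$ and labels, every $\beta$ within $r_0$ of $\beta^*$ that minimizes $\mathcal L_S$ to within $\eta$ satisfies $\frac1n\sum_{i\in S}(y_i-\mu_i)x_i=o_n(1)$.*

*Proof.* The ball of radius $2r_0$ around $\beta^*$ is feasible. W.h.p., all the Hessians of all the $\mathcal L_S$ on this ball are bounded by some $A$ independent of $n$. A step of length $s\le r_0$ against the gradient shows that $\|\nabla\mathcal L_S(\beta)\|\le\eta/s+As/2$. Let $n\to\infty$ and then $s\to0$. ∎

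**Fact D.3 (Gaussian tails).** *For $s\ge1$, $\phi(s)/(2s)\le\bar\Phi(s)\le\phi(s)/s$. For $\gamma\le\gamma'\le1/2$,*
$$0\le q(\gamma)^2-q(\gamma')^2\le2\log(\gamma'/\gamma).$$
*For $s\ge0$ and $\|v\|=1$, $\Pr(z\ge s,\ |v^\top x|\ge1/2)\ge\bar\Phi(s)/6$.*

*Proof.* The first two statements follow from the Mills ratio bounds and the monotonicity of $e^{s^2/2}\bar\Phi(s)$. For the third, assume $v_1\ge0$ and write $v^\top x=v_1z+\sqrt{1-v_1^2}\,z'$, with $z'$ an independent standard normal. Given $z\ge s$, both $z$ and $z'$ are at least $1/2$ with probability at least $2\bar\Phi(1/2)^2>1/6$. ∎

**Fact D.4 (Large labels come from large covariates).** *Let $\varrho=\|\beta\|\ge1/2$, $z=\beta^\top x/\varrho$ and $s=q(\gamma)$. Under $P_\beta$, the numbers $y-e^{\varrho s}$ and $z-s$ have the same nonzero sign, except with probability $o(\gamma)$ as $\gamma\to0$, uniformly in $\varrho$.*

*Proof.* The strip $|z-s|\le s^{-2}$ has mass $O(\gamma/s)$. Outside it, monotonicity and the Poisson Chernoff bound show that the signs disagree with probability at most $\exp(-ce^{s/2}/s^4)=o(\gamma)$. ∎

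**Fact D.5 (Resilience).** *Use the notation of Appendix A.2. Let $R\ge1$, $P_*(E)\le4\alpha$ and $Z=(1+\xi+|v^\top x|)^3$. Then*
$$\mathbb E_*[\mathbf 1_EZ]\lesssim\alpha,\qquad \mathbb E_*[\mathbf 1_E\,\ell(\theta^*,y)]\lesssim\alpha R.$$
*If also $R\le t$, $r\le1/t$ and $0\le a\le1$, then*
$$\mathbb E_*\big[\mathbf 1_E\,\lambda^ae^{r|v^\top x|}Z\big]\lesssim\alpha\Lambda^a.$$

*Proof.* Given $x$, the variable $\xi$ is sub-exponential with an absolute constant. By Cauchy–Schwarz with weights $(1+y)^2$,
$$\mathbb E_*[e^{\ell(\theta^*,y)/2}\mid x]=\sum_y\sqrt{p_{\theta^*}(y)}\le C(1+\lambda).$$
So $(\ell(\theta^*,y)-2R|z|)_+$ is also sub-exponential with an absolute constant. Hölder's inequality with exponent $t^2$ gives the first two bounds.

The same argument gives the third bound on $\{z\le t\}$, where $\lambda\le\Lambda$. For $z>t$, we have
$$\lambda^a\phi(z)\le\Lambda^a\phi(t)e^{-(z-t)^2/2},\qquad \mathbb E_*[e^{r|v^\top x|}Z\mid z]\le Ce^{rz}(1+z)^3.$$
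Integrating over $z>t$ and using $\phi(t)\le2t\alpha$ finishes the proof. ∎
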